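# Minimax convergence rates of principal component analysis for functional data when close visits are rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for functional principal component analysis under random designs usually assume that the visit times of a subject are independent. We allow two close visits to be rare or impossible. There are $n$ subjects and $m\le(n/\log n)^{1/4}$ independently sampled time windows, each containing boundedly many visits. Within a window, pairs of visits at distance $u$ occur with relative intensity $g(u)$, an arbitrary nondecreasing function. For sub-Gaussian data with twice continuously differentiable mean and covariance, we find the minimax risk, up to constants, of a fixed separated eigenvalue, of its eigenfunction in the uniform norm, and of the error variance. For fixed $m$ and $g$, the eigenvalue rate $n^{-1/2}$ is attainable if and only if $\int g^{-1}<\infty$, and the eigenfunction rate $(\log n/n)^{2/5}$ if and only if $\int g^{-2/3}<\infty$. Under a fixed schedule of randomly perturbed visits the eigenvalue is not identifiable, although the error variance is estimable at rate $n^{-1/3}$.

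## 1. Introduction

We study $n$ independent random curves on $[0,1]$, each measured with error at random visit times. The covariance function is estimated from products of two measurements on the same subject, and functional principal component analysis (FPCA) is applied to the estimate. What can be learned therefore depends on where the *pairs* of visit times fall.

For independent and identically distributed (i.i.d.) visit times, the theory is well developed. Hall, Müller and Wang (2006) showed that sparse data give root-$n$ eigenvalues, and that the minimax $L^2$ rate for a twice differentiable eigenfunction is $n^{-2/5}$. Li and Hsing (2010) obtained almost sure uniform bounds, which Yan, Pu, Zhou and Xun (2019) extended to the general weights of Zhang and Wang (2016). With boundedly many visits and the best tuning, these bounds are $(\log n/n)^{1/2}$ for eigenvalues and $(\log n/n)^{2/5}$ for eigenfunctions. Zhou, Wei and Yao (2025) and Yan and Yao (2026) treat components of growing index, the latter with matching lower bounds.

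Minimax results are also available when all subjects share a grid of $m$ points (Bourarach, Picard, Rivoirard and Roche, 2026; Holzmann and Wilk, 2026). With two derivatives, Holzmann and Wilk find an unavoidable error of order $m^{-2}$ for both eigenvalues and eigenfunctions.

Many longitudinal designs are of neither type. In the simulation of Yan et al. (2019), as in that of Fan, Huang and Li (2007), each scheduled visit is either skipped or placed uniformly in its own window. The pooled times are uniform, but no subject is seen twice in a window. This design is not covered by the i.i.d. assumption in the theorems of Yan et al., and it raises the question of how far that assumption can be weakened.

We answer this question for the designs and smoothness class described in the abstract. The two classical rates survive under two different integral conditions, and we obtain the exact order of the risk when either condition fails. The lower bounds apply to all estimators, so no choice of weights can avoid them. The upper bounds use a local-linear smoother whose bandwidth varies with the distance from the diagonal. The eigenfunction lower bound must combine many such distances while preserving smoothness and positive definiteness, which we achieve by placing the perturbations on a Cantor set.

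Several related ideas appear in earlier work. Descary and Panaretos (2019) recover a covariance from its values outside a diagonal band, assuming finite rank and analytic eigenfunctions. We assume neither. Gaïffas (2005) studies regression with a vanishing design density, and Khan and Tamer (2010) show how large inverse weights destroy root-$n$ estimation. Estimating the error variance from close pairs follows Lin and Wang (2022), and trading noise against a rapidly varying signal is a familiar lower-bound device; see Shen, Gao, Witten and Han (2020). To our knowledge, the FPCA rates for vanishing $g$ are new.

Section 2 gives the model and estimators, and Section 3 the main results. Section 4 contains an explicit example and Section 5 a discussion. Conditions and proofs are in the Appendix.

## 2. Model and methodology

Subject $i$ is seen at a finite random set of times $\mathcal T_i\subset[0,1]$, and we observe
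$$Y_i(t)=X_i(t)+\varepsilon_i(t),\qquad t\in\mathcal T_i,\quad i=1,\dots,n.$$
The curves $X_i$ are i.i.d. with mean $\mu$ and covariance $\gamma$. The errors are i.i.d. with mean zero and variance $\sigma^2$, and the sets $\mathcal T_i$ are i.i.d. These three families are independent. A *pair* is a point $(s,t)$ formed by two distinct visits of one subject. Let $f_1(t)$ and $f_2(s,t)$ be the intensities of the visits and of the pairs of one subject.

Divide $[0,1]$ into $m$ equal windows $W_1,\dots,W_m$. We assume that different windows are sampled independently, that each holds boundedly many visits, and that
$$f_1\asymp m,\qquad f_2(s,t)\asymp m^2g(|s-t|)\quad\text{on each }W_k^2,$$
where $g:(0,1/m]\to[0,1]$ is nondecreasing. The intensities need not be smooth. When $m=1$, no independence among a subject's visits is required. Three examples are:

- Boundedly many i.i.d. visits, at least two, with a density bounded above and below: $m=1$ and $g\equiv1$.
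- A uniform first visit and a second after a gamma waiting time of shape $\kappa+1\ge1$, dropped if it exceeds 1: $m=1$ and $g(u)=u^\kappa$.
- The simulation design of Yan et al. (2019), rescaled to $[0,1]$: $m=20$ and $g\equiv0$.

Every $g$ can occur. In each window, draw two independent uniform times $T,T'$, keep $T$, and keep $T'$ with probability $g(|T-T'|)$.

Put $N=nm^2$, $\ell(h)=\log(e/h)$ and $1/0=\infty$. For $0<h\le1/m$ define
$$V_\lambda(h)=\Big(\frac1N\int_h^{1/m}\frac{du}{g(u)}\Big)^{1/2},\qquad V_\phi(h)=\Big(\frac{\ell(h)}N\Big)^{2/5}\Big(\int_h^{1/m}\frac{du}{g(u)^{2/3}}\Big)^{3/5}.$$
Both are nonincreasing and equal zero at $h=1/m$. The rates are
$$\rho_\lambda=n^{-1/2}+\inf_{0<h\le1/m}\{h^3+V_\lambda(h)\},\qquad \rho_\phi=\Big(\frac{\log n}{nm}\Big)^{2/5}+\inf_{0<h\le1/m}\{h^3+V_\phi(h)\}.\tag{1}$$
The term $h^3$ is the cost of extrapolating across a diagonal band of width $h$. The term $V(h)$ is the cost of estimating from the scarce pairs outside it.

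### 2.1. Local-linear smoother

Let $\rho$ be $\rho_\lambda$ or $\rho_\phi$, according to the target, and put
$$h=\frac1{mq},\qquad q=\max\{1,\lfloor m^{-1}\rho^{-1/3}\rfloor\}.$$
If $h>1/4$, then $\rho>1/512$ and we use the estimate zero. Otherwise divide $[0,1]^2$ into blocks of side $h$. The block in row $k$ and column $l$ has *order* $|k-l|$.

Set $g(u)=1$ for $u>1/m$. For $3\le d<1/h$ let $g_d=g((d-1)h)$ and
$$\beta_d^2=\rho+\theta_d,\qquad \theta_d=\begin{cases}(\rho Ng_d)^{-1}&\text{for the eigenvalue},\\ \{\ell(h)/(\rho Ng_d)\}^{2/3}&\text{for the eigenfunction}.\end{cases}\tag{2}$$
Split each block of order $d\ge3$ into square *cells* of side $h/\lceil h/\beta_d\rceil$. Each such cell is its own *source*. A block of order at most 2 is a single cell, whose source is a nearest block of order 3.

A cell of side $b$ has three *anchors*: the squares of side $b/4$ in the lower left, lower right and upper left corners of its source. Suppose a response $Z$ is attached to each pair. On each cell, let $\hat F$ be the affine function that takes, at the centroid of the pairs in each anchor, the average response in that anchor. If an anchor is empty, put $\hat F=0$ on the cell. This is a local version of the grouping method of Wald (1940).

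The response $Y_i(s)Y_i(t)$ gives an estimate $\hat F_G$ of $G(s,t)=E\{X(s)X(t)\}$. The response $Y_i(t)$ gives an estimate $\hat F_\mu$ of $(s,t)\mapsto\mu(t)$. Define
$$\hat\mu(t)=\int_0^1\hat F_\mu(s,t)\,ds,\qquad \hat\gamma(s,t)=\tfrac12\{\hat F_G(s,t)+\hat F_G(t,s)\}-\hat\mu(s)\hat\mu(t).$$

### 2.2. Functional principal component analysis

Write $\gamma(s,t)=\sum_k\lambda_k\phi_k(s)\phi_k(t)$ with $\lambda_1\ge\lambda_2\ge\cdots$, and fix $j$. The class $\mathcal P=\mathcal P(j,L)$ is defined by (P1)–(P3) in the Appendix. It requires two bounded continuous derivatives, sub-Gaussian tails, and a gap of at least $1/L$ around $\lambda_j$.

Let $\hat\lambda_j$ be the $j$th largest eigenvalue of $\hat\gamma$, truncated to $[0,L]$. Let $\hat\phi_j$ be a corresponding unit eigenfunction, with values truncated to $[-L^2,L^2]$. Each uses its own tuning in (2), and is set to zero if $\hat\gamma$ has fewer than $j$ positive eigenvalues.

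Since eigenfunctions are defined up to sign, we use the loss $d_\infty(\phi,\phi')=\min_\pm\|\phi\pm\phi'\|_\infty$. For a given law of the visit times, the minimax risks are
$$\mathcal R_\lambda=\inf_{\tilde\lambda}\sup_{\mathcal P}E|\tilde\lambda-\lambda_j|,\qquad \mathcal R_\phi=\inf_{\tilde\phi}\sup_{\mathcal P}E\,d_\infty(\tilde\phi,\phi_j),\qquad \mathcal R_\sigma=\inf_{\tilde\sigma^2}\sup_{\mathcal P}E|\tilde\sigma^2-\sigma^2|.$$
The infima range over all estimators, including those that know this law.

## 3. Main results about convergence rates

**Theorem 3.1.** *Fix $j$ and $L\ge L_0(j)$, where $L_0(j)$ is a sufficiently large constant. Suppose that the visit times satisfy (V1)–(V3) in the Appendix with constant $B$; in particular $m^4\log n\le n$. Then*

(a) $\mathcal R_\lambda\asymp\rho_\lambda$;

(b) $\mathcal R_\phi\asymp\rho_\phi$.

*The implied constants depend only on $j,L,B$. The estimators of Section 2 attain the upper bounds, and the lower bounds already hold for Gaussian curves and errors.*

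Because the constants do not involve $m$ or $g$, both may vary with $n$. We first specialise to a design that does not vary.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, let $m$ and $g$ be fixed and $n\to\infty$.*

(a) *$\mathcal R_\lambda=O(n^{-1/2})$ if and only if $\int_0^{1/m}g^{-1}<\infty$.*

(b) *$\mathcal R_\phi=O\{(\log n/n)^{2/5}\}$ if and only if $\int_0^{1/m}g^{-2/3}<\infty$.*

(c) *Each of these risks tends to zero if and only if $g(u)>0$ for all $u>0$.*

(d) *For $g(u)=(mu)^\kappa$, the risks have the following orders.*

| $\kappa$ | $\mathcal R_\lambda$ | $\mathcal R_\phi$ |
|---|---|---|
| $0\le\kappa<1$ | $n^{-1/2}$ | $(\log n/n)^{2/5}$ |
| $\kappa=1$ | $(\log n/n)^{1/2}$ | $(\log n/n)^{2/5}$ |
| $1<\kappa<3/2$ | $n^{-3/(5+\kappa)}$ | $(\log n/n)^{2/5}$ |
| $\kappa=3/2$ | $n^{-6/13}$ | $n^{-2/5}\log n$ |
| $\kappa>3/2$ | $n^{-3/(5+\kappa)}$ | $(\log n/n)^{3/(6+\kappa)}$ |

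The case $\kappa=0$ shows that the sparse eigenfunction rate of Yan et al. (2019) cannot be improved uniformly over $\mathcal P$, even in its logarithm. Their eigenvalue rate $(\log n/n)^{1/2}$ becomes exactly minimax at $\kappa=1$, and is unattainable for $\kappa>1$.

**Corollary 3.3.** *Under the conditions of Theorem 3.1, suppose that there is at most one visit per window, so that $g\equiv0$. Then*
$$\mathcal R_\lambda\asymp n^{-1/2}+m^{-3},\qquad \mathcal R_\phi\asymp\Big(\frac{\log n}{nm}\Big)^{2/5}+m^{-3}.$$
*The first term gives the order of $\mathcal R_\lambda$ exactly when $m\gtrsim n^{1/6}$, and the order of $\mathcal R_\phi$ exactly when $m\gtrsim(n/\log n)^{2/13}$.*

Thus perturbing a common schedule across its windows lowers the discretisation error from $m^{-2}$ to $m^{-3}$. The number of visits needed for a root-$n$ eigenvalue falls from order $n^{1/4}$ to order $n^{1/6}$.

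The error variance behaves differently, because close pairs on opposite sides of a window boundary already identify it. Put
$$\Pi(h)=N\Big\{\int_0^hg(u)\,du+(m-1)h^2\Big\}.$$

**Theorem 3.4.** *Under the conditions of Theorem 3.1, with constants depending only on $j,L,B$,*
$$\mathcal R_\sigma\asymp\rho_\sigma:=\min\Big[1,\ \inf_{0<h\le1/m}\{h^2+\Pi(h)^{-1/2}\}\Big].$$

**Corollary 3.5.** *Under the same conditions:*

(a) *if $m=1$ and $g(u)=u^\kappa$ for a fixed $\kappa\ge0$, then $\mathcal R_\sigma\asymp n^{-2/(5+\kappa)}$;*

(b) *if $m\ge2$ and $g\equiv0$, then $\mathcal R_\sigma\asymp(nm^3)^{-1/3}$.*

## 4. An example

The term $m^{-3}$ in Corollary 3.3 reflects an exact failure of identifiability. Let $a_k$ and $a_k'$ be copies of a smooth nonnegative bump of height one, scaled to the left and right thirds of $W_k$. For independent standard normal $\xi_0,\dots,\xi_m$ and a small constant $\tau>0$, consider
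$$X_\pm(t)=\xi_0+\frac\tau m\sum_{k=1}^m\xi_k\{a_k(t)\pm a_k'(t)\},$$
observed with standard normal errors.

Suppose that each window holds at most one visit. Given a subject's visit times, change the sign of $\xi_k$ whenever the visit in $W_k$ lies in its right third. This preserves the law of the scores and turns the observed values of $X_+$ into those of $X_-$. Hence the two models give the same distribution of the data for every $n$.

Their covariances differ by a nonnegative function whose integral is a constant multiple of $\tau^2m^{-3}$. By Lemma A.3(a), their leading eigenvalues differ by at least $c\tau^2m^{-3}$.

In particular, no estimator of $\lambda_1$ is consistent for all smooth Gaussian models under the simulation design of Yan et al. (2019). This does not conflict with their numerical findings, which concern one rank-two model and $n\le200$.

## 5. Discussion

For the designs studied here, the pooled distribution of visit times does not determine the difficulty of FPCA. The frequency of short gaps matters too, and it affects the three targets differently. As short gaps become rarer, the eigenvalue loses its usual rate before the eigenfunction does. The error variance can remain estimable when neither of them is.

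Our results concern expected loss uniformly over $\mathcal P$, rather than almost sure convergence at one model. They cover two derivatives, a fixed index $j$, and $m^4\log n\le n$. The estimators use $m$, $g$ and $L$, but not $f_1$ or $f_2$. We have not studied data-driven tuning or the best rate attainable with a constant bandwidth.

## Appendix

### A.1 Regularity conditions

*Visit times.* Let $B\ge2$ be a constant and let $g:(0,1/m]\to[0,1]$ be nondecreasing.

- **(V1)** The sets $\mathcal T_1\cap W_k$, $1\le k\le m$, are independent, and each has at most $B$ points.
- **(V2)** We have $m/B\le f_1\le Bm$. On each $W_k^2$, $B^{-1}m^2g(|s-t|)\le f_2(s,t)\le Bm^2g(|s-t|)$.
- **(V3)** $n\ge3$ and $m^4\log n\le n$.

By (V1), $f_2(s,t)=f_1(s)f_1(t)$ when $s$ and $t$ lie in different windows.

*Curves and errors.* Let $\|\cdot\|_{C^2}$ be the largest supremum norm of a function and its partial derivatives of order at most two.

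- **(P1)** $\mu$ and $\gamma$ are twice continuously differentiable, with $\|\mu\|_{C^2},\|\gamma\|_{C^2}\le L$.
- **(P2)** $\sup_tE\exp\{X(t)^2/L\}\le2$ and $E\exp(\varepsilon^2/L)\le2$.
- **(P3)** $|\lambda_k-\lambda_j|\ge1/L$ for all $k\ne j$.

These conditions imply $1/L\le\lambda_j\le L$, $\|\phi_j\|_\infty\le L^2$ and $\sigma^2\le L$.

### A.2 Proof

Positive constants $c,C$ depend only on $j,L,B$. We write $\lambda,\phi$ for $\lambda_j,\phi_j$ and identify a kernel with its integral operator. The symbol $\|\cdot\|$ denotes the $L^2$ norm, and $\|R\|_*=\sup_t\|R(\cdot,t)\|\ge\|R\|$. We put $(a\otimes b)(s,t)=a(s)b(t)$ and $a^{\otimes2}=a\otimes a$.

If $\gamma$ and $\gamma'=\gamma+\Delta$ are symmetric kernels with eigenpairs $(\lambda,\phi)$ and $(\lambda',\phi')$, the eigenvalue equations give
$$(\lambda'-\lambda)\langle\phi',\phi\rangle=\langle\phi',\Delta\phi\rangle,\qquad \Delta\phi=(\lambda'-\lambda)\phi+(\lambda'-\gamma')(\phi'-\phi).\tag{A1}$$
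The first lemma is standard perturbation theory; compare Li and Hsing (2010) and Holzmann and Wilk (2026).

**Lemma A.1.** *Let $\gamma$ satisfy (P1) and (P3), and let $\Delta$ be bounded and symmetric with $\|\Delta\|\le c$. With a suitable sign, the $j$th eigenpair of $\gamma'=\gamma+\Delta$ satisfies*
$$|\lambda'-\lambda|\le2|\langle\phi,\Delta\phi\rangle|+C\|\Delta\|^2,\qquad \|\phi'-\phi\|_\infty\le C(1+\|\Delta\|_*)\|\Delta\phi\|_\infty.$$

**Proof.** By Weyl's inequality, $\lambda'\ge1/(2L)$ is simple, and the rest of the spectrum of $\gamma'$ is at distance at least $1/(2L)$ from $\lambda$. Since $(\gamma'-\lambda)\phi=\Delta\phi$, the component of $\phi$ orthogonal to $\phi'$ has norm at most $2L\|\Delta\phi\|$. Hence $\|\phi'-\phi\|\le C\|\Delta\phi\|$ and $\langle\phi',\phi\rangle\ge1/2$ for a suitable sign.

The first identity in (A1) now gives the first claim, and also $|\lambda'-\lambda|\le2\|\Delta\phi\|$. The second identity gives the second claim, because $\|\gamma'(\phi'-\phi)\|_\infty\le(L+\|\Delta\|_*)\|\phi'-\phi\|$. ∎

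We next record some properties of the cells of Section 2.1. Let $V$ be the function corresponding to $\rho$, and let $\ell=\ell(h)$. Condition (V3) and the choice $h=1/m$ in (1) give $n^{-1/2}\le\rho\le2m^{-2}$.

If $m\rho^{1/3}\le1$, then $\rho^{1/3}\le h\le2\rho^{1/3}$. By (1), some $h_0$ has $h_0^3+V(h_0)\le\rho$, and necessarily $h_0\le h$. If $m\rho^{1/3}>1$, then $h=1/m$ and $V(h)=0$. In both cases
$$h^3\le8\rho,\qquad\rho\le2h^2,\qquad V(h)\le\rho,\qquad\ell\le C\log n.\tag{A2}$$

When $(d-1)h>1/m$, we have $g_d=1$, and the first terms in (1) give $\theta_d\le C\rho$. For the other $d$, monotonicity gives $hg_d^{-a}\le\int_{(d-2)h}^{(d-1)h}g^{-a}$ for $a>0$. These $d$ therefore contribute to $h\sum_d\theta_d$ at most $V_\lambda(h)^2/\rho$ or $V_\phi(h)^{5/3}\rho^{-2/3}$, according to the target. In particular every $g_d$ is positive, and
$$h\sum_d\beta_d^2\le C\rho.$$
It follows that $\beta_d\le Ch$. In the first case above, use $\rho\le h^3$. In the second, every $g_d$ equals 1 and $\rho\le2h^2$.

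Thus a cell $Q$ in a block of order $d\ge3$ has side $b_Q\asymp\beta_d$. The other cells have $b_Q=h\ge c\beta_3$, and a horizontal or vertical line meets at most five of them. Consequently, summing over the cells that meet any such line,
$$\sum b_Q=1,\qquad\sum b_Q^3\le C\rho.\tag{A3}$$
Also $b_Q^2\ge c\rho$, so there are at most $C/\rho$ cells.

We label anchors by their cells, and write $b_A$ for the side of the cell of $A$. Each point lies in at most $C$ anchors. Each anchor lies in a product of two windows; call it *inner* if they coincide and *outer* otherwise. Let $n_{iA}\le B^2$ count the pairs of subject $i$ in $A$, and put $n_A=\sum_in_{iA}$ and $\nu_A=En_A$.

If $A$ lies in a block of order $d$, then (V2) gives $\nu_A\ge cNg_db_A^2$. If $A$ is outer, it gives $\nu_A\ge cNb_A^2$. Since $b_A^2\ge c\theta_d$,
$$\nu_A\ge c/\rho\quad\text{(eigenvalue tuning)},\qquad \nu_A\ge c\ell/(\rho b_A)\quad\text{(eigenfunction tuning)}.\tag{A4}$$
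Let $\Omega$ be the event that $n_A\ge\nu_A/2$ for every $A$. Chernoff's inequality gives $P(\Omega^c)\le C\rho^{-1}e^{-c/\rho}\le C\rho$.

**Lemma A.2.** *Let $\hat F$ be $\hat F_G$ or $\hat F_\mu$, and let $F$ be its target. Let $R$ be $(\hat F-F)1_\Omega$ or its transpose, and let $\varphi$ be nonrandom with $|\varphi|\le1$.*

(a) *With the eigenvalue tuning, $E|\iint R(s,t)\varphi(s,t)\,ds\,dt|\le C\rho$ and $E\|R\|^2\le C\rho$.*

(b) *With the eigenfunction tuning, $E\sup_t|\int R(s,t)\varphi(s)\,ds|\le C\rho$ and $E\|R\|_*^2\le C\rho$.*

**Proof.** The properties above hold in both coordinates, so it suffices to treat $(\hat F-F)1_\Omega$. We work on $\Omega$.

On a cell $Q$, $\hat F=\sum_Aw_A\bar Z_A$, where the $w_A$ are the barycentric coordinates relative to the three centroids. After scaling the source to unit side, two edges of the triangle of centroids have determinant at least $(1/2)^2-(1/4)^2$. The cell is within $Cb_Q$ of its source, so $|w_A|\le C$ on $Q$.

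The fit reproduces affine functions. By Taylor's formula, its bias given the visit times is therefore at most $Cb_Q^2$ on $Q$. By (A3), the absolute bias and its square integrate to at most $C\rho$ along every horizontal line.

It remains to bound the stochastic part $S$, which on each cell equals $\sum_Aw_A\bar e_A$. Here $\bar e_A$ is the average of $Z-F$ over the pairs in $A$. Given the visit times, these residuals are centred and independent between subjects. By (P2), each has sub-exponential norm at most $C$.

(a) The conditional variance of $\bar e_A$ is at most $C\sum_in_{iA}^2/n_A^2\le C/n_A\le C\rho$. This proves the second bound.

The conditional variance of $\iint S\varphi$ is at most $C\sum_iU_i^2$, where $U_i=\sum_Ab_A^2n_{iA}/\nu_A$. A subject has at most $(Bm)^2$ pairs, so the outer anchors contribute at most $Cm^2/N=C/n$ to $U_i$.

The inner contribution has mean at most $n^{-1}\sum_Ab_A^2=3/n$. It is a sum of independent terms, one for each window, and within a window $\sum_An_{iA}\le C$. By the Cauchy–Schwarz inequality, its variance is at most
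$$C\sum_A\frac{b_A^4\,En_{iA}}{\nu_A^2}=\frac Cn\sum_A\frac{b_A^4}{\nu_A}\le\frac{C\rho}n\sum_Qb_Q^4\le\frac{C\rho^2}n.$$
The last step integrates (A3) over all horizontal lines. Hence $E\sum_iU_i^2\le C(n^{-1}+\rho^2)\le C\rho^2$, which proves the first bound.

(b) We use the following consequence of Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and a union bound. Suppose that each of $S_1,\dots,S_M$ is a sum of independent centred variables whose sub-exponential norms are at most $K$ and have sum of squares at most $v$. Then
$$E\max_kS_k^2\le C\{v\log(2M)+K^2\log^2(2M)\}.\tag{A5}$$
Below $M\le C/\rho$, so $\log(2M)\le C\ell$ by (A2). For the averages $\bar e_A$, (A4) allows $v,K\le C\rho/\ell$. Thus $E(1_\Omega\max_A\bar e_A^2)\le C\rho$, which proves the second bound.

The function $t\mapsto\int S(s,t)\varphi(s)\,ds$ is piecewise affine, with at most $C/\rho$ nonrandom pieces. It suffices to bound its one-sided limits at their endpoints. For one such limit, subject $i$ contributes a term of sub-exponential norm at most $CU_i$, where now
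$$U_i=\sum_Ab_An_{iA}/n_A$$
and $A$ runs over the anchors of the cells on one horizontal line. These anchors lie within $Ch\le C/m$ of the line. Subject $i$ therefore has at most $Cm$ pairs in them, and at most $C$ in the inner ones. Write $U_i=U_i^{\rm in}+U_i^{\rm out}$.

Since $b_A\ge c\rho^{1/2}$ and $\rho^{5/2}\ge\log n/(nm)$,
$$U_i^{\rm out}\le\frac{Cm}{N\rho^{1/2}}\le\frac{C\rho^2}\ell,\qquad\sum_iU_i^{\rm out}\le\sum_Ab_A=3.$$
By (A3), (A4) and the Cauchy–Schwarz inequality,
$$U_i^{\rm in}\le\frac{C\rho}\ell,\qquad\sum_i(U_i^{\rm in})^2\le C\sum_A\frac{b_A^2}{n_A}\le\frac{C\rho}\ell\sum_Ab_A^3\le\frac{C\rho^2}\ell.$$
Now (A5), with $v=C\rho^2/\ell$ and $K=C\rho/\ell$, proves the first bound. ∎

For the lower bounds, let
$$\gamma_0(s,t)=1+4\sum_{k=1}^{j-1}\cos(k\pi s)\cos(k\pi t).$$
Its $j$th eigenvalue is 1, with eigenfunction 1, and its other eigenvalues are 2 and 0. Call a covariance $\gamma$ *admissible* if $\|\gamma-\gamma_0\|_{C^2}\le\delta_0$, for a small constant $\delta_0=\delta_0(j)$.

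With an admissible covariance we associate centred Gaussian curves and Gaussian errors of variance in $[1,2]$. The error variance is 1 unless stated otherwise. These models belong to $\mathcal P$ when $L\ge L_0(j)$. By Lemma A.1, their $j$th eigenfunctions can be signed so that $1/2\le\phi\le3/2$.

**Lemma A.3.** *Let $\gamma$ and $\gamma'=\gamma+H$ be admissible.*

(a) *If $H\ge0$ pointwise, then $\lambda'-\lambda\ge\frac14\iint H$.*

(b) *If $(H\phi)(t)\ge\delta>0$ and $(H\phi)(t')\le0$ for some $t,t'$, then $d_\infty(\phi,\phi')\ge c\delta$.*

(c) *If $\gamma(t,t)+\sigma^2=\gamma'(t,t)+\sigma'^2$ for all $t$, then both Kullback–Leibler divergences between the laws of the data are at most $\frac n2\iint H^2f_2$.*

**Proof.** Part (a) follows from the first identity in (A1).

By the second identity, $H\phi/\phi$ is uniformly within $C\|\phi'-\phi\|_\infty$ of a constant. Its values at $t$ and $t'$ differ by at least $2\delta/3$. Since $\|\phi+\phi'\|_\infty\ge1\ge\|\phi-\phi'\|_\infty$, part (b) follows.

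For (c), condition on one subject's visits. The two covariance matrices $\Sigma,\Sigma'$ dominate the identity. The sum of the two divergences is
$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_F^2.$$
The diagonal of $\Sigma'-\Sigma$ vanishes, so the right side has expectation $\frac12\iint H^2f_2$. Summing over subjects completes the proof. ∎

We also use the following testing bound (Tsybakov, 2009, Theorems 2.2 and 2.5). If $M\ge2$ models have targets pairwise at least $\delta$ apart, and pairwise divergences at most $(\log M)/20$, then the minimax risk is at least $c\delta$.

**Proof of Theorem 3.1.**

*Step 1: upper bounds.* We may assume $h\le1/4$. Let $R_G$ and $R_\mu$ be the two errors in Lemma A.2, and put $e(t)=\int R_\mu(s,t)\,ds$. On $\Omega$,
$$\Delta:=\hat\gamma-\gamma=\tfrac12(R_G+R_G^\top)-\mu\otimes e-e\otimes\mu-e\otimes e,$$
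with $\|e\|\le\|R_\mu\|$ and $\|e\|_\infty\le\|R_\mu\|_*$.

By Lemma A.2 and Markov's inequality, outside an event of probability $C\rho$, $\Omega$ holds and $R_G,R_G^\top,R_\mu$ have norms below a small constant. The norm is $\|\cdot\|$ for part (a) and $\|\cdot\|_*$ for part (b). Truncation does not increase the loss and makes it bounded, so the exceptional event contributes at most $C\rho$ to the risk.

On the remaining event, Lemma A.1 gives, respectively,
$$|\hat\lambda_j-\lambda|\le C\Big\{\Big|\iint R_G\,\phi^{\otimes2}\Big|+\Big|\iint R_\mu\,(1\otimes\phi)\Big|+\|R_G\|^2+\|R_\mu\|^2\Big\},$$
$$d_\infty(\hat\phi_j,\phi)\le C\{\|R_G\phi\|_\infty+\|R_G^\top\phi\|_\infty+\|e\|_\infty\}.$$
Every term has expectation at most $C\rho$ by Lemma A.2.

*Step 2: lower bounds for the first terms in (1).* These constructions are standard. Fix a smooth $\psi$ supported in $(-1/2,1/2)$, with $0\le\psi\le1$ and $\psi(0)=1$. For an interval $I$ with midpoint $t_I$, put $\psi_I(t)=\psi\{(t-t_I)/|I|\}$. From now on $\tau>0$ is a sufficiently small constant.

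For the eigenvalue, compare $\gamma_0$ with $\gamma_0+\tau n^{-1/2}$. Only the variance of the $j$th score changes. The divergence between the data laws is at most that between the $n$ scores, which is at most $\tau^2/4$. Hence $\mathcal R_\lambda\ge cn^{-1/2}$.

For the eigenfunction, let $b=\frac16\{\log n/(nm)\}^{1/5}\le\frac16$, and take $M=\lfloor1/b\rfloor$ disjoint intervals $z$ of length $b$. Put
$$v_z=\tau b^2\psi_z,\qquad\gamma_z=\gamma_0-1+(1+v_z)^{\otimes2}.$$
These covariances are admissible. For $H=\gamma_z-\gamma_{z'}$ with $z\ne z'$, we have $H(s,t_z)\ge\tau b^2-v_{z'}(s)$. Therefore
$$(H\phi)(t_z)\ge\tfrac12\tau b^2-\tfrac32\tau b^3\ge\tfrac14\tau b^2,$$
and in the same way $(H\phi)(t_{z'})<0$.

Conditioning on the standard normal scores bounds the divergence by $\frac n2\int(v_z-v_{z'})^2f_1\le C\tau^2\log n$. Since $\log M\ge c\log n$, Lemma A.3(b) and the testing bound give $\mathcal R_\phi\ge c\{\log n/(nm)\}^{2/5}$.

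*Step 3: choice of scales.* Let $\rho^*\in(0,m^{-3}]$ be the relevant infimum in (1), and now put $h=(\rho^*/2)^{1/3}<1/m$. The definition of the infimum gives $V(h)\ge h^3$. It remains to prove a lower bound $ch^3$.

Let $u_r=3^{-r}/m$, and let $J\ge1$ be the least integer with $u_J\le h$. Then $u_J>h/3$. All sums over $r$ below run from 1 to $J$. By monotonicity,
$$\int_h^{1/m}g(u)^{-a}\,du\le2\sum_ru_rg(u_r)^{-a},\qquad a>0.\tag{A6}$$

*Step 4: the eigenvalue.* By (A6) and $V_\lambda(h)\ge h^3$, we have $\sum_ru_r/g(u_r)\ge Nh^6/2$. By continuity there is $\eta\ge0$ such that the numbers $\bar g_r=g(u_r)+\eta$ are positive and $\sum_ru_r/\bar g_r=Nh^6/2$. Put $\alpha_r=(Nh^3\bar g_r)^{-1}$. Then
$$\sum_r\alpha_ru_r=\frac{h^3}2,\qquad N\sum_r\alpha_r^2u_r\bar g_r=\frac12,\qquad\sum_r\frac{\alpha_r}{u_r^2}\le\frac{27}2.\tag{A7}$$

Let $\mathcal I_r$ be the partition of $[0,1]$ into intervals of length $u_r$. Write $I'$ and $I''$ for the left and right thirds of $I$, and define
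$$\gamma_\pm=\gamma_0+\tau\sum_r\alpha_r\sum_{I\in\mathcal I_r}(\psi_{I'}\pm\psi_{I''})^{\otimes2}.$$
For each $r$, the inner summands have disjoint supports and $C^2$ norm at most $Cu_r^{-2}$. By the last relation in (A7), both covariances are admissible.

The difference $H=\gamma_+-\gamma_-$ is nonnegative. It is supported on the squares $I'\times I''$ and their reflections, which are disjoint over all $r$ and $I$ and avoid the diagonal. The squares at level $r$ have total area $2u_r/9$. On them $|H|\le2\tau\alpha_r$ and $f_2\le Bm^2\bar g_r$. Hence (A7) gives
$$\iint H\ge c\tau h^3,\qquad n\iint H^2f_2\le C\tau^2.$$
Lemma A.3(a), (c) and the testing bound give $\mathcal R_\lambda\ge ch^3$. This completes part (a).

*Step 5: the eigenfunction.* Write $\ell=\ell(h)$. By (A6) and $V_\phi(h)\ge h^3$, we can choose positive numbers $\bar g_r=g(u_r)+\eta$, with $\eta\ge0$, such that
$$\sum_ru_r\bar g_r^{-2/3}=\tfrac12h^5(N/\ell)^{2/3}.$$
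Put $b_r=h^{-1}\{\ell/(N\bar g_r)\}^{1/3}$. Then
$$\sum_ru_rb_r^2=\frac{h^3}2,\qquad N\sum_ru_rb_r^5\bar g_r=\frac\ell2,\qquad\sum_r\frac{b_r^2}{u_r^2}\le\frac{27}2,\qquad b_r<4u_J.\tag{A8}$$
The last two relations follow from the first and $u_r\ge u_J>h/3$.

Let $\mathcal C_0$ be the set of windows, and let $\mathcal C_{r+1}$ consist of the left and right thirds of the members of $\mathcal C_r$. Write $I^\circ$ for the open middle third of $I$. The sets $I^\circ$, for $I\in\mathcal C_r$ and $1\le r\le J$, are disjoint from each other and from all members of $\mathcal C_{J+1}$.

Our hypotheses are indexed by $z\in\mathcal C_{J+1}$. Their number is $M=m2^{J+1}$, and
$$\ell\le1+\log m+J\log3\le2\log M.$$
For each $z$ and $r$, let $a_{z,r}=\psi_{I^\circ}$, where $I\in\mathcal C_r$ contains $z$, and let
$$v_{z,r}(t)=b_r^2\,\psi\{12(t-t_z)/b_r\}.$$
Since $b_r/12<u_J/3=|z|$, the function $v_{z,r}$ is supported in $z$. Define
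$$P=\sum_r\Big\{u_r^2\sum_{I\in\mathcal C_r}\psi_{I^\circ}^{\otimes2}+u_r^{-2}\sum_{y\in\mathcal C_{J+1}}v_{y,r}^{\otimes2}\Big\},\qquad D_z=\sum_r(a_{z,r}\otimes v_{z,r}+v_{z,r}\otimes a_{z,r}),$$
and set $\gamma_z=\gamma_0+\tau(P+D_z)$.

We first check admissibility. The kernel $P+D_z$ equals $\sum_r(u_ra_{z,r}+u_r^{-1}v_{z,r})^{\otimes2}$ plus the remaining terms of $P$, so it is positive semidefinite. Its $C^2$ norm is bounded, for three reasons:

- The terms $u_r^2\psi_{I^\circ}^{\otimes2}$ have bounded norms and disjoint supports.
- For fixed $r$, the terms $u_r^{-2}v_{y,r}^{\otimes2}$ have disjoint supports and norms at most $Cb_r^2/u_r^2$. These bounds have a bounded sum over $r$, by (A8).
- The terms of $D_z$ have disjoint supports, and their norms are bounded because $b_r<4u_r$.

Thus every $\gamma_z$ is admissible.

Now let $z\ne z'$ and $H=\gamma_z-\gamma_{z'}=\tau(D_z-D_{z'})$. We have $D_z(s,t_z)=\sum_rb_r^2a_{z,r}(s)$ and $D_{z'}(s,t_z)=0$. Hence
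$$(H\phi)(t_z)\ge c\tau\sum_ru_rb_r^2=c\tau h^3/2,$$
and in the same way $(H\phi)(t_{z'})<0$. By Lemma A.3(b), the eigenfunctions are pairwise at least $c\tau h^3$ apart.

Finally, $H$ vanishes on the diagonal. The $r$th term of $D_z$ is bounded by $b_r^2$, and its support has area at most $u_rb_r$. On that support both coordinates lie in one member of $\mathcal C_r$, so $f_2\le Bm^2\bar g_r$. By Lemma A.3(c) and (A8), the divergences are at most
$$C\tau^2N\sum_ru_rb_r^5\bar g_r\le C\tau^2\log M.$$
The testing bound gives $\mathcal R_\phi\ge ch^3$, which completes part (b). ∎

**Proof of Corollaries 3.2 and 3.3.** For sufficiency in Corollary 3.2(a) and (b), take $h=1/n$ in (1). Conversely, if the stated rate holds, there are $h_n$ for which both $h_n^3$ and $V(h_n)$ are at most a constant times that rate. Then $h_n\to0$ and $\ell(h_n)\gtrsim\log n$. The relevant integral over $[h_n,1/m]$ is therefore bounded, and monotone convergence applies.

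If $g>0$, then $V(h)\to0$ for each fixed $h$. If $g(u_0)=0$, then $V(h)=\infty$ for $h<u_0$, so the infimum is at least $u_0^3$. This proves (c).

For (d), as $h\to0$ the integral $\int_h^{1/m}u^{-a\kappa}\,du$ has order $1$, $\log(1/h)$ or $h^{1-a\kappa}$, according as $a\kappa<1$, $a\kappa=1$ or $a\kappa>1$. In the logarithmic cases, $h=1/n$ attains the optimal order: for $h\ge n^{-1/10}$ the term $h^3$ is too large, and otherwise $\log(1/h)\gtrsim\log n$. In the power cases, the two terms balance at $h\asymp n^{-1/(5+\kappa)}$ for the eigenvalue and at $h\asymp(\log n/n)^{1/(6+\kappa)}$ for the eigenfunction.

When $g\equiv0$, both infima in (1) equal $m^{-3}$. This gives Corollary 3.3. ∎

**Proof of Theorem 3.4.** For $h\le1/m$, let $n_h$ count the pairs with $|s-t|\le h$. Separating the pairs within a window from those across a boundary gives
$$En_h\asymp N\Big\{\int_0^h(1-mu)g(u)\,du+(m-1)h^2\Big\}.$$
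Thus $En_h\le C\Pi(h)$. The reverse bound $En_h\ge c\Pi(h)$ holds if $h\le1/(2m)$. It also holds if $m\ge2$ and $h>1/(2m)$, because then $(m-1)h^2\ge h/4$. In the remaining case $h^2>1/4$, and the upper bound below is trivial.

Let $\hat\sigma^2$ be the average of $\{Y_i(s)-Y_i(t)\}^2/2$ over these pairs, truncated to $[0,L]$, and let it be zero if $n_h=0$. Condition on the curves and the visit times. Before truncation, the estimator has mean $\sigma^2$ plus the average of $\{X_i(s)-X_i(t)\}^2/2$. By (P1), each of these squares has expectation at most $Ch^2$ given the visit times.

Each pair shares a visit with at most $C$ others. Hence the conditional variance, averaged over the curves, is at most $C/n_h$.

Grouping a subject's close pairs by the window of their first coordinate expresses their number as a sum of bounded, nonnegative, 2-dependent variables. It follows that $\operatorname{var}(n_h)\le CEn_h$, and so $P(n_h<En_h/2)\le C/En_h$. Together these bounds give
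$$E|\hat\sigma^2-\sigma^2|\le C\min\{1,\ h^2+\Pi(h)^{-1/2}\}.$$
Optimising over $h$ proves the upper bound.

For the lower bound, note that $\rho_\sigma\le2m^{-2}$. This is immediate for $m=1$, and for $m\ge2$ it follows from (V3) and $\Pi(1/m)\ge n$. Thus $h=(\rho_\sigma/2)^{1/2}$ is at most $1/m$, and the definition of $\rho_\sigma$ gives $h^4\Pi(h)\le1$.

The function $K(x)=\int\psi(y)\psi(y+x)\,dy/\int\psi^2$ is smooth, positive semidefinite and supported in $(-1,1)$, with $|K|\le K(0)=1$. Compare the two admissible models
$$(\gamma,\sigma^2)=(\gamma_0,\ 1+\tau h^2),\qquad(\gamma',\sigma'^2)=\big(\gamma_0+\tau h^2K\{(s-t)/h\},\ 1\big).$$
By Lemma A.3(c), their divergence is at most $C\tau^2h^4\Pi(h)\le C\tau^2$. The testing bound gives $\mathcal R_\sigma\ge ch^2=c\rho_\sigma/2$. ∎

**Proof of Corollary 3.5.** In (a), $\Pi(h)\asymp nh^{\kappa+1}$, and the two terms balance at $h=n^{-1/(5+\kappa)}$. In (b), $\Pi(h)\asymp nm^3h^2$, and they balance at $h=(nm^3)^{-1/6}$, which is at most $1/m$ by (V3). ∎
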